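# SpinFL: The Exact Limit of Federated Learning with White Gaussian Signaling over Unknown Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a device must fit a long update into few channel uses without knowing its signal-to-noise ratio (SNR). SlimFL does this by superposition coding (SC), and the usual alternative is uncoded transmission. We determine the best performance of all encoders, linear or not, whose transmitted signal is white Gaussian. For every fading law, the optimal variance constant of unbiased aggregation is given by an explicit convex program over one function of one variable. We also characterize all achievable curves of performance against SNR. The optimal encoder, named *SpinFL*, treats the update as the couplings of a spherical spin glass and transmits the ground state. The converse holds at every blocklength. It rests on a comparison theorem: the largest expected value of a Gaussian process at a random index with a prescribed law is concave in the covariance. In Rayleigh fading at 10 dB, SpinFL asymptotically has 32% less variance than SC with any number of layers.

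## I. Introduction

### A. Background and Motivation

A device on a slowly fading uplink does not know how much of its message will arrive. SlimFL, by Yun *et al.* [1], splits a slimmable network into two segments and sends them by SC, so that a better channel delivers a wider model. Its analysis bounds the variance of the aggregated gradient and chooses the power split that minimizes the bound. The effect of more width levels is left open.

Behind this design is a more basic question: *how small can the aggregation variance be when the SNR is unknown, and which encoder attains the minimum?* Adding layers explores only one family of encoders. The general question is a joint source–channel broadcast problem with bandwidth compression. There, the standard outer bound treats each SNR as if the transmitter knew it.

We answer the question exactly for encoders with white Gaussian output, when the model dimension is much larger than the blocklength. This class contains uncoded transmission and every nonlinear or randomized map that preserves the Gaussian law.

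The optimal scheme superposes polynomial degrees where SlimFL superposes power layers. At SNR $s$, the information placed in degree $p$ is attenuated by $(s/(1+s))^p$. Low degrees survive poor channels, and high degrees become useful as the channel improves. The Parisi formula determines exactly how much information the degrees can carry together.

### B. Contributions

- We prove that Fernique's functional of a Gaussian process is concave in the covariance, with no symmetry assumption (**Theorem 1**).
- We characterize the SNR profiles of all white codes and find their optimal value for every fading law (**Theorem 2**). This is the main result. It gives the optimal variance constant for white unbiased uplinks (**Proposition 1**).
- We construct codes that approach the limit (**Algorithm 1**), and determine exactly when uncoded transmission is the best white code (**Proposition 2**).
- We evaluate the limit for Rayleigh fading and compare it with SC and hybrid digital–analog coding (**Proposition 3** and **Table I**).

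Whiteness is a real restriction. We determine the optimum over unrestricted codes only to within an additive constant and a factor of two (**Proposition 4**).

### C. Organization

Sec. II reviews earlier work. Sec. III defines the problem and relates it to FL convergence. Sec. IV presents SpinFL, Sec. V establishes its optimality, and Sec. VI gives numerical values. Sec. VII concludes. The longer proofs are in the Appendix. All logarithms are natural.

## II. Related Work

### A. Learning and Source Transmission over Unknown Channels

SC is due to Cover [2]. Shamai and Steiner [3] optimized it for fading with a continuum of layers. Analog and digital FL over fading channels are studied in [4]. Lower bounds for estimation and optimization over Gaussian channels of known SNR appear in [5], [6]. In particular, [6] shows that linear encoders are order-optimal at low SNR but not at high SNR.

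The closest formulation is that of Baniasadi and Tuncel [7], whose fidelity profile at near-zero bandwidth is our function $J$. Their outer bound is $J(s)\le\log(1+s)$, and their scheme combines a linear layer with digital layers. Stronger outer bounds are known for bandwidth expansion [8]; see [9] for the difficulty of extending that method to compression. We know of no earlier exact characterization for nonlinear white codes.

### B. Spin Glasses and Gaussian Comparison

Spin glasses have served as codes since Sourlas [10]; see [11] for a spherical version. In those works the message is the spin configuration. Treating the source as the disorder, as we do, is familiar from sparse-graph lossy compression [12]. We use the zero-temperature Parisi formula of Chen and Sen [13] and Jagannath and Tobasco [14], which builds on work of Crisanti, Sommers and Talagrand.

The functional in Theorem 1 goes back to Fernique [15]. The closest result is due to Chen, Ho and Issa [16, Prop. 5.5]. They prove that the free energy of a system with a transitive symmetry is concave on the *invariant* covariances. Their proof also uses an integral inequality for a convex potential, and our Lemma 1 should be regarded as a relative of it. An arbitrary encoder has no symmetry, so we need concavity between non-invariant covariances. Prescribing the law of the index provides it. Our analytic tool is Cordero-Erausquin's matrix-weighted Brascamp–Lieb inequality [17], which builds on work of Raufi.

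## III. Uplink Model and Aggregation Variance

### A. Wireless System

As in [1], $K$ devices use orthogonal uplinks and the downlink is error-free. In each round a device sends $U\in\mathbb R^n$ with $\mathbb E\|U\|^2\le n$, and the server receives

$$Y=\sqrt s\,U+Z,\qquad Z\sim\mathcal N(0,I_n).$$

The SNR $s$ has law $\nu$, is constant during the round, and is known only to the server. Channels are independent across devices and rounds. We write

$$q=\frac{s}{1+s},\qquad w_p=\mathbb E_\nu[q^p]\quad(p\ge1).$$

### B. Codes and Their Profiles

A *code* of length $n$ maps $X\sim\mathcal N(0,I_m)$ to a channel input $U$. The dimension $m$ is any finite number. The encoder may use private randomness, as well as randomness $R$ that is shared with the server and independent of $X$. The code is *white* if $U\sim\mathcal N(0,I_n)$ independently of $R$. A finite codebook known to the server is not white, even if its entries were drawn from a Gaussian law.

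Let $\hat X=\mathbb E[X\mid Y,s,R]$. The *profile* and *value* of the code are

$$J(s)=\frac1n\,\mathbb E\big[\|\hat X\|^2\mid s\big],\qquad \bar J=\mathbb E_\nu J(s).$$

Thus $m-nJ(s)$ is the minimum mean-square error. Also, $nJ(s)$ is the trace of the received Fisher information about the mean of $X$.

Let $\mathcal C$ be the supremum of $\bar J$ over all codes, and $\mathcal C_{\rm W}$ the supremum over white codes. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to the standard Gaussian. At each SNR this gives the known bound

$$J(s)\le\frac2n I(X;Y\mid R)\le\log(1+s).\tag{1}$$

### C. From Profiles to Convergence

An *unbiased uplink* encodes each unit vector $g\in\mathbb R^d$ under the power constraint, and lets the server form $\hat g$ with $\mathbb E\hat g=g$. Its cost is $\Omega=\sup_g\mathbb E\|\hat g\|^2$. It is white if, for uniformly distributed $g$, the input $U$ is standard Gaussian and independent of the shared randomness.

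**Proposition 1 (Operational meaning).** *Every unbiased uplink has $\Omega\ge(d-1)/(n\mathcal C)$, and every white one has $\Omega\ge(d-1)/(n\mathcal C_{\rm W})$. Conversely, a code with $\bar J>0$ yields unbiased uplinks with*

$$\Omega=(1+o(1))\,\frac{d}{n\bar J}\qquad(d\to\infty).$$

*These uplinks are white if the code is white.*

*Proof.* Apply the uplink to $g=X/\|X\|$ with $X\sim\mathcal N(0,I_d)$. This defines a code, and

$$\mathbb E\|X\|=\mathbb E\langle X,\hat g\rangle=\mathbb E\langle\hat X,\hat g\rangle\le\sqrt{n\bar J\,\Omega}.$$

The Gaussian Poincaré inequality gives $(\mathbb E\|X\|)^2\ge d-1$, which proves the lower bounds.

For the converse we use a shared Haar orthogonal matrix $O$, as in [18]. Draw $\chi$ privately with $\chi^2\sim\chi^2_d$, and encode the first $m$ coordinates $X$ of $\chi Og$. Pad the code's estimate $\hat X$ with zeros.

The mean of $O^\top\hat X$ is invariant under the orthogonal maps that fix $g$. Hence it equals $c_dg$, where $c_d=\mathbb E[\langle X,\hat X\rangle/\chi]$. Since $\sqrt d/\chi\to1$ in $L^2$, we have $\sqrt d\,c_d\to n\bar J$. So $\hat g=O^\top\hat X/c_d$ is unbiased and has second moment $n\bar J/c_d^2$. For uniform $g$, the vector $X$ is independent of $O$, so whiteness is preserved. ∎

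To apply this to FL, let the average loss be $\mu$-strongly convex on a closed convex set, and let all stochastic gradients have norm at most $G$. The local data may be arbitrarily non-IID. A device with gradient $v$ transmits $\pm v/\|v\|$, with a random sign that makes the mean $v/G$. If $v=0$, any direction may be used. The server averages the estimates and multiplies by $G$.

Let $\Delta_t=\mathbb E\|\theta_t-\theta^*\|^2$. Projected gradient steps satisfy

$$\Delta_{t+1}\le(1-2\mu\eta_t)\Delta_t+\eta_t^2G^2(1+\Omega/K).$$

With $\eta_t=1/(\mu t)$, induction gives

$$\Delta_{T+1}\le\frac{G^2}{\mu^2T}\Big(1+\frac{\Omega}{K}\Big).\tag{2}$$

Thus $\Omega$ plays the role of the variance constant in [1, Thm. 1]. Its best asymptotic value over white uplinks is $d/(n\mathcal C_{\rm W})$.

## IV. Global Model Aggregation with Ground-State Coding

### A. Spherical Spin Glasses

Let $\mathbb S_N$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$. For $\gamma\in[0,\infty)^P$, put $\xi(x)=\sum_{p\le P}\gamma_p^2x^p$. The spherical spin glass is the centered Gaussian field $H_N$ on $\mathbb S_N$ with covariance $N\xi(\langle u,u'\rangle/N)$.

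Let $\mathcal L$ be the set of concave, nonincreasing functions $\Lambda:[0,1)\to(0,\infty)$. Define

$$\kappa_1(\Lambda)=\Lambda(0),\qquad \kappa_p(\Lambda)=p(p-1)\int_0^1x^{p-2}\Lambda(x)\,dx\quad(p\ge2).$$

The Parisi formula [13, Thm. 1] states that

$$\mathrm{GS}(\gamma):=\lim_{N\to\infty}\frac1N\mathbb E\max_{\mathbb S_N}H_N=\inf_{\Lambda\in\mathcal L}\frac12\Big(\sum_p\gamma_p^2\kappa_p(\Lambda)+\int_0^1\frac{dx}{\Lambda(x)}\Big).\tag{3}$$

In the notation of [13], $\Lambda(x)=L-\int_0^x\alpha$. Allowing $\Lambda(1-)=0$ does not change the infimum, since a small constant can be added to $\Lambda$. By rotation invariance, the degree-one term acts as an external field whose strength tends to $\gamma_1$.

### B. SpinFL Operations

Let $h_p(u)$ list an orthonormal basis of the degree-$p$ spherical harmonics on $\mathbb S_n$, extended to homogeneous harmonic polynomials. Rescale the list so that $\|h_p(u)\|^2=n$ on $\mathbb S_n$.

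**Algorithm 1 (SpinFL with weights $\gamma$).**

1. Convert the update into a standard Gaussian vector $X=(X_1,\dots,X_P)$ as in Proposition 1. Here $X_p$ has the dimension of $h_p$.
2. Form $H(u)=\sum_p\gamma_p\langle X_p,h_p(u)\rangle$.
3. Draw a private Haar orthogonal matrix $Q$. Select a maximizer $v$ of $u\mapsto H(Qu)$ on $\mathbb S_n$ by a fixed measurable rule, and set $\hat U=Qv$.
4. Send $U=r\hat U$, where $nr^2\sim\chi_n^2$ is drawn independently.
5. The server computes $\hat X$, forms $\hat g$ as in Proposition 1, and averages over the devices.

We call steps 2–4 the *ground-state code*. The field $H(Q\,\cdot)$ is independent of $Q$, so $\hat U$ is uniform and the code is white.

## V. SpinFL Optimality Analysis

### A. Assumptions

We assume only that $s>0$ almost surely and $\mathbb E_\nu\log(1+s)<\infty$. Encoders need only be measurable.

For a white code, expand $\phi(U,R)=\mathbb E[X\mid U,R]$ in Hermite polynomials of $U$. Let $\phi_p$ be its component of degree $p$, and note that $\phi_0=0$. The *spectrum* of the code is the sequence $a_p=\mathbb E\|\phi_p\|^2/n$. The vectors $U$ and $Y/\sqrt{1+s}$ are jointly Gaussian with correlation $\sqrt q$, so Mehler's formula gives

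$$J(s)=\sum_{p\ge1}a_pq^p,\qquad \bar J=\sum_{p\ge1}a_pw_p.\tag{4}$$

It remains to find which spectra are possible.

### B. Optimality Analysis

Let $\pi$ be a positive probability vector on a finite set, and let $H\sim\mathcal N(0,C)$ be indexed by that set. Define

$$\mathcal W_\pi(C)=\inf_h\Big\{\mathbb E\max_i(H_i+h_i)-\sum_i\pi_ih_i\Big\}.$$

For every random index $I$ with law $\pi$, however it depends on $H$,

$$\mathbb E H_I\le\mathcal W_\pi(C)\le\mathbb E\max_iH_i.\tag{5}$$

By Kantorovich duality, $\mathcal W_\pi(C)$ is the supremum of the left side, which is Fernique's functional. We need only (5).

**Lemma 1 (Softmax variance bound).** *Let $\ell(x)=\log(1+\sum_{i=1}^Me^{x_i})$. Evaluate $\rho=\nabla\ell$ and $\Sigma=\nabla^2\ell$ at a nondegenerate Gaussian vector with any mean. For every symmetric matrix $D$,*

$$\min_{c\in\mathbb R^M}\mathbb E\big[(D\rho-c)^\top\Sigma(D\rho-c)\big]\le\tfrac12\,\mathbb E\operatorname{tr}(D\Sigma D\Sigma).$$

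**Theorem 1 (Concavity in the covariance).** *For every $\pi$, the function $C\mapsto\mathcal W_\pi(C)$ is concave on the positive semidefinite matrices.*

Theorem 1 is the key to the converse. Each rotation of a white code defines a Gaussian process, together with a uniformly distributed point at which that process is large. By Theorem 1, the single process with the averaged covariance has at least as large an expected maximum. That process is a spherical spin glass.

**Lemma 2 (Converse).** *The spectrum of every white code satisfies*

$$\sum_{p\ge1}\frac{a_p}{\kappa_p(\Lambda)}\le\int_0^1\frac{dx}{\Lambda(x)}\qquad\text{for all }\Lambda\in\mathcal L.\tag{6}$$

**Lemma 3 (Ground-state codes).** *The spectra $a^{(n)}$ of the ground-state codes with weights $\gamma$ satisfy*

$$\liminf_{n\to\infty}\sum_p\gamma_p\sqrt{a_p^{(n)}}\ge\mathrm{GS}(\gamma).$$

Let $\mathcal A$ be the set of nonnegative sequences that satisfy (6).

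**Theorem 2 (Exact limit of white codes).**

1. *Every white code, of any length, has profile $J(s)=\sum_pa_pq^p$ for some $a\in\mathcal A$.*
2. *For every $a\in\mathcal A$, there is a sequence of white codes with $\liminf J(s)\ge\sum_pa_pq^p$ simultaneously for all $s$.*
3. *For every fading law,*

$$\boxed{\ \mathcal C_{\rm W}=\min\Big\{\int_0^1\frac{dx}{\Lambda(x)}\ :\ \Lambda\in\mathcal L,\ \ w_p\,\kappa_p(\Lambda)\le1\ \text{ for all }p\ge1\Big\}.\ }\tag{7}$$

*Ground-state codes approach this value. Their squared weights $\gamma_p^2$ can be taken to be the Lagrange multipliers of the constraints $\kappa_p\le1/w_p$, when (7) is truncated to $p\le P$ and $P\to\infty$.*

### C. Insights from the Analysis

*1) When linear encoding suffices.* Uncoded transmission has $a_1=1$ and value $w_1$.

**Proposition 2 (Optimality of uncoded transmission).** *$\mathcal C_{\rm W}=w_1$ if and only if $p\,w_p\le w_1$ for all $p$.*

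*Proof.* Every feasible $\Lambda$ in (7) is at most $1/w_1$. So the minimum equals $w_1$ exactly when the constant function $1/w_1$ is feasible. That function has $\kappa_p=p/w_1$. ∎

*2) Codes with a single degree.* Put $\omega(z)=\log(1+z)/z$, with $\omega(0)=1$.

**Proposition 3 (Explicit bounds).**

$$\sup_{p\ge1}\,\inf_{z\ge0}\,(p+z)\,\omega(z)\,w_p\ \le\ \mathcal C_{\rm W}\ \le\ \inf_{z\ge0}\,\sup_{p\ge1}\,(p+z)\,\omega(z)\,w_p.$$

*Proof.* The function $\Lambda(x)=c(1+z(1-x))$ has $\kappa_p=c(p+z)$ and $\int1/\Lambda=\omega(z)/c$. Taking the largest feasible $c$ in (7) gives the upper bound.

For a single degree $p$ with weight one, the minimizer in (3) is affine [13, Props. 1 and 3]. Optimizing over $c$ gives $\mathrm{GS}^2=\inf_z(p+z)\omega(z)$. Lemma 3 and (4) now give the lower bound. ∎

*3) What whiteness can cost.* If $s=1$ with certainty, Proposition 2 gives $\mathcal C_{\rm W}=1/2$, whereas digital coding attains $\log2$. The loss is always bounded.

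**Proposition 4 (Comparison with unrestricted codes).** *For every fading law, $\mathcal C_{\rm W}\le\mathcal C\le\min\{\mathcal C_{\rm W}+1,\ 2\mathcal C_{\rm W}\}$.*

*Proof.* For $p\ge2$, the number $\kappa_p$ is the mean of $\Lambda(x)/(1-x)$ under the density $p(p-1)x^{p-2}(1-x)$. Jensen's inequality gives

$$\sum_{p\ge2}\frac1{p\,\kappa_p}\le\int_0^1\sum_{p\ge2}(p-1)x^{p-2}\frac{(1-x)^2}{\Lambda(x)}\,dx=\int_0^1\frac{dx}{\Lambda(x)}.$$

Hence $(0,\frac12,\frac13,\dots)\in\mathcal A$. By Theorem 2 and (1),

$$\mathcal C_{\rm W}\ge\mathbb E_\nu\log(1+s)-w_1\ge\mathcal C-w_1.\tag{8}$$

Finally, $w_1\le\min\{1,\mathcal C_{\rm W}\}$. ∎

## VI. Numerical Comparison

### A. Baselines

Consider SC with Gaussian codebooks and successive decoding, where the server uses only the decoded layers, as in [1]. Let $x_i$ be the fraction of power left after layer $i$, with $x_0=1$, and let $s_i$ be the layer's decoding threshold. The layer carries at most

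$$\frac n2\int_{x_i}^{x_{i-1}}\frac{s_i}{1+s_ix}\,dx$$

nats. Apply the first inequality of (1) to the decoded messages. For any quantizer and any number of layers, the value is at most

$$\mathcal C_{\rm SC}=\int_0^1\sup_{t>0}\frac{t\,\nu([t,\infty))}{1+tx}\,dx.$$

For Rayleigh fading with mean SNR $\bar s$, this is the expression of [3]:

$$\mathcal C_{\rm SC}(\bar s)=\int_{u_0}^1\Big(\frac2u-1\Big)e^{-u}\,du,\qquad u_0=\frac2{1+\sqrt{1+4\bar s}}.$$

The hybrid scheme of [7], with unlimited layers, has value $\max_{0\le y\le1}\{(1-y)w_1+\mathcal C_{\rm SC}(y\bar s)\}$.

### B. Rayleigh Fading

**Table I. Values of $\bar J$, evaluated from the formulas above. The variance is inversely proportional to the entry.**

| $\bar s$ | Uncoded | SC | Hybrid [7] | **SpinFL, $\mathcal C_{\rm W}$** | Bound (1) |
|---|---|---|---|---|---|
| 0 dB | 0.40 | 0.27 | 0.40 | **0.42** | 0.60 |
| 10 dB | 0.80 | 1.13 | 1.19 | **1.68** | 2.01 |
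| 20 dB | 0.96 | 2.76 | 2.77 | **≥ 3.59** | 4.08 |

The SpinFL entries come from Proposition 3. With $w_0=1$, integration by parts gives

$$w_{p+1}+w_{p-1}=\Big(2+\frac1{\bar sp}\Big)w_p.$$

Therefore any maximizer $p\ge2$ of $(p+z)w_p$ satisfies $(p+z)^2\le1+2\bar sp$, and the upper bound requires only a finite check.

- At 0 dB the two bounds coincide, with $p=2$ and $z=0$.
- At 10 dB, $p=4$ gives the lower bound $1.677$, and $z=4.46$ gives the upper bound $1.678$.
- At 20 dB the entry is the lower bound with $p=15$.

As $\bar s\to\infty$, SC falls about $1.65$ below the average of bound (1). By (8), SpinFL is never more than $1$ below it.

## VII. Concluding Remarks

We determined the exact limit of white Gaussian signaling for unbiased FL aggregation over an unknown channel. Ground states of spherical spin glasses approach this limit, and no white encoder of any length exceeds it. At each SNR in Table I, no number of SC layers reaches the same performance.

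Two questions remain open. The first is the exact value of $\mathcal C$. Theorem 1 applies to each fixed input law, but does not optimize over that law. The second is practical efficiency. A block of length $n$ uses on the order of $n^P$ source coordinates, and we have not bounded the rate of convergence in $n$ or the cost of encoding.

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

We use the following result [17, Thm. 4]. Let $\Gamma$ be an integrable $C^2$ function from $\mathbb R^M$ to the positive definite $M\times M$ matrices. For a matrix $A$ with columns $A_1,\dots,A_M$, define at each point

$$\mathcal R_\Gamma(A)=-\sum_{j,k}A_k^\top\,\Gamma\,\partial_k(\Gamma^{-1}\partial_j\Gamma)\,A_j.$$

Suppose that $\mathcal R_\Gamma\ge0$ everywhere. Then every $C^1$ map $v:\mathbb R^M\to\mathbb R^M$ with $\int v^\top\Gamma v<\infty$ satisfies

$$\min_c\int(v-c)^\top\Gamma(v-c)\,dx\le\int\sup_{\mathcal R_\Gamma(A)\le1}\Big(\sum_jA_j^\top\Gamma\,\partial_jv\Big)^2dx.\tag{9}$$

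*Step 1: derivatives of $\ell$.* Fix $x$. Let $I$ equal $i\in\{1,\dots,M\}$ with probability $\rho_i$, and equal $0$ otherwise. Put $V=e_I-\rho$, where $e_0=0$. The derivatives of $\ell$ of order at least two are the cumulants of $V$. In particular, $\Sigma=\operatorname{Cov}(V)\succ0$.

For a matrix $A$, let $A'$ be its symmetric part and $\operatorname{diag}(A)$ the vector of its diagonal entries. Set

$$\|A'\|_\Sigma^2=\operatorname{tr}(A'\Sigma A'\Sigma),\qquad\zeta_A=\operatorname{diag}(A)-2A'\rho.$$

Since $e_I^\top Ae_I=\operatorname{diag}(A)^\top e_I$, the quadratic form $V^\top AV$ equals $\zeta_A^\top V$ plus a constant. The formulas for third and fourth cumulants therefore give

$$\sum_{j,k}A_{jk}\nabla\partial_j\partial_k\ell=\operatorname{Cov}(V,V^\top AV)=\Sigma\zeta_A,\tag{10}$$

$$\sum_{i,j,k,l}A_{ij}A_{kl}\,\partial_i\partial_j\partial_k\partial_l\ell=\operatorname{Var}(V^\top AV)-2\|A'\|_\Sigma^2=\zeta_A^\top\Sigma\zeta_A-2\|A'\|_\Sigma^2.\tag{11}$$

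*Step 2: curvature.* We have

$$-\Sigma\,\partial_k(\Sigma^{-1}\partial_j\Sigma)=(\partial_k\Sigma)\Sigma^{-1}(\partial_j\Sigma)-\partial_j\partial_k\Sigma.$$

By (10), $\sum_j(\partial_j\Sigma)A_j=\Sigma\zeta_A$. So the first term contributes $\zeta_A^\top\Sigma\zeta_A$ to $\mathcal R_\Sigma(A)$. Subtracting (11) gives $\mathcal R_\Sigma(A)=2\|A'\|_\Sigma^2$.

Let $\varphi$ be the Gaussian density in the lemma, with covariance $C$, and take $\Gamma=\varphi\Sigma$. Then $\Gamma^{-1}\partial_j\Gamma=\Sigma^{-1}\partial_j\Sigma+(\partial_j\log\varphi)I_M$, and hence

$$\mathcal R_\Gamma(A)=\varphi\big[2\|A'\|_\Sigma^2+\operatorname{tr}(C^{-1}A^\top\Sigma A)\big]\ge2\varphi\|A'\|_\Sigma^2.$$

*Step 3: the test function.* Take the bounded map $v=D\rho$, so that $\partial_jv=D\Sigma e_j$. Since $\Sigma D\Sigma$ is symmetric, Cauchy–Schwarz gives

$$\Big(\sum_jA_j^\top\Gamma\,\partial_jv\Big)^2=\varphi^2\big[\operatorname{tr}(A'\Sigma D\Sigma)\big]^2\le\tfrac12\,\varphi\,\|D\|_\Sigma^2\,\mathcal R_\Gamma(A).$$

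Substituting this in (9) proves the lemma. ∎

### B. Completing the Proof of Theorem 1

Label the indices $0,\dots,M$. Define $f(C)$ as $\mathcal W_\pi(C)$ with $\max_i$ replaced by $\log\sum_i\exp$. Then

$$0\le\beta^{-1}f(\beta^2C)-\mathcal W_\pi(C)\le\beta^{-1}\log(M+1).$$

Letting $\beta\to\infty$ shows that it suffices to prove that $f$ is concave.

Subtract $H_0+h_0$ from every coordinate. This changes the covariance by a linear map, and reduces the problem to

$$f(C)=\inf_{h\in\mathbb R^M}\Big\{\mathbb E\,\ell(H+h)-\sum_{i=1}^M\pi_ih_i\Big\},$$

where $H\sim\mathcal N(0,C)$ now lies in $\mathbb R^M$. Since $\ell$ is Lipschitz, $f$ is continuous. We may therefore assume $C\succ0$.

Fix a symmetric matrix $D$. Let $\Phi(t,h)$ be the expression in braces when the covariance is $C+tD$. It is smooth for small $|t|$, and its Hessian in $h$ is $\mathbb E\Sigma\succ0$. It is coercive in $h$, because $\mathbb E\ell(H+h)\ge\ell(h)$ and all of $\pi_0,\dots,\pi_M$ are positive. Its minimizer $h(t)$ is therefore unique and smooth. By the Schur complement formula,

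$$\frac{d^2}{dt^2}f(C+tD)=\min_{\eta\in\mathbb R^M}(\partial_t+\eta\cdot\nabla_h)^2\,\Phi(t,h)\Big|_{h=h(t)}.$$

The heat equation gives $\partial_t\Phi=\frac12\sum_{i,j}D_{ij}\partial_{h_i}\partial_{h_j}\Phi$. By (10) and (11), the quantity being minimized is

$$\mathbb E\Big[(\eta+\tfrac12\zeta_D)^\top\Sigma(\eta+\tfrac12\zeta_D)-\tfrac12\|D\|_\Sigma^2\Big].$$

Here $\eta+\frac12\zeta_D=c-D\rho$, where $c=\eta+\frac12\operatorname{diag}(D)$ ranges over $\mathbb R^M$. By Lemma 1 the minimum is nonpositive. ∎

## Appendix B: Proof of Theorem 2

### A. Stability of the Ground-State Energy

**Lemma 4.** *Let $\tilde H_N$ be continuous centered Gaussian fields on $\mathbb S_N$ with covariances $N\xi_N(\langle u,u'\rangle/N)$. Suppose that the $\xi_N$ are polynomials of degree at most $P$, and that they converge pointwise on $[-1,1]$ to $\xi(x)=\sum_{p\le P}\gamma_p^2x^p$ along a sequence $N\to\infty$. Then $N^{-1}\mathbb E\max\tilde H_N\to\mathrm{GS}(\gamma)$ along that sequence.*

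*Proof.* The degrees are bounded, so $\epsilon_N=\max_{[-1,1]}|\xi_N'-\xi'|\to0$. Moreover,

$$\big|(\xi_N(1)-\xi_N(x))-(\xi(1)-\xi(x))\big|\le\epsilon_N(1-x).$$

Add the independent field $\sqrt{\epsilon_N}\langle Z,u\rangle$, with $Z\sim\mathcal N(0,I_N)$, to either $H_N$ or $\tilde H_N$. The increment variances of the sum dominate those of the other field. The Sudakov–Fernique inequality then gives

$$|\mathbb E\max\tilde H_N-\mathbb E\max H_N|\le N\sqrt{\epsilon_N}.\qquad∎$$

### B. Proof of Lemma 2

Conditioning on $R$ leaves a white code, and (6) is linear in the spectrum. So we may assume that there is no shared randomness. Fix $\Lambda\in\mathcal L$ and $P$, and set

$$\psi=\sum_{p\le P}\frac{\phi_p}{\kappa_p},\qquad\gamma_p=\frac{\sqrt{a_p}}{\kappa_p},\qquad\tau=\sum_{p\le P}\frac{a_p}{\kappa_p}.$$

The map $\psi:\mathbb R^n\to\mathbb R^m$ is a polynomial of degree at most $P$. Let $U,U'$ be jointly standard Gaussian with correlation $x$. Hermite orthogonality gives

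$$\mathbb E\langle X,\psi(U)\rangle=n\tau,\qquad\mathbb E\langle\psi(U),\psi(U')\rangle=n\xi(x).\tag{12}$$

*Step 1: pass to a large sphere.* Let $(\mathbf X,\mathbf U)$ consist of $k$ independent copies of $(X,U)$, and put $N=kn$. Let $\Psi$ apply $\psi$ to each of the $k$ blocks.

The vector $\hat{\mathbf U}=\sqrt N\,\mathbf U/\|\mathbf U\|$ is uniform on $\mathbb S_N$. Its coordinates have moments bounded uniformly in $N$, so its first block converges to the first block of $\mathbf U$ in every $L^r$, $r<\infty$. The blocks are exchangeable, and hence

$$E_N:=\mathbb E\langle\mathbf X,\Psi(\hat{\mathbf U})\rangle=N(\tau+o(1))\qquad(k\to\infty).\tag{13}$$

*Step 2: average the covariance.* Fix $N$. Partition $\mathbb S_N$ into finitely many cells of diameter at most $\delta$ and positive probabilities $\pi_i$. Choose a point $u_i$ in each cell. For a fixed orthogonal matrix $O$, the Gaussian vector $H_i^O=\langle\mathbf X,\Psi(Ou_i)\rangle$ has covariance

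$$C^O_{ij}=\langle\Psi(Ou_i),\Psi(Ou_j)\rangle.$$

Let $I$ index the cell that contains $O^{-1}\hat{\mathbf U}$. Its law is $\pi$ for every $O$, and $\|Ou_I-\hat{\mathbf U}\|\le\delta$. Since $\Psi$ is Lipschitz on the sphere, (5) gives

$$\mathcal W_\pi(C^O)\ge\mathbb EH_I^O\ge E_N-L_N\delta,$$

where $L_N$ does not depend on $O$ or $\delta$.

Let $\tilde H_N$ be the centered Gaussian field with covariance $\mathbb E_O\langle\Psi(Ou),\Psi(Ou')\rangle$, where $O$ is Haar distributed. It is a random polynomial, and so is continuous. Theorem 1, Jensen's inequality and (5) give

$$E_N-L_N\delta\le\mathbb E_O\mathcal W_\pi(C^O)\le\mathcal W_\pi(\mathbb E_OC^O)\le\mathbb E\max_{\mathbb S_N}\tilde H_N.$$

Letting $\delta\to0$ yields

$$E_N\le\mathbb E\max_{\mathbb S_N}\tilde H_N.\tag{14}$$

*Step 3: identify the averaged field.* Its covariance is invariant under simultaneous orthogonal transformations, and is a polynomial of degree at most $P$ in each argument. On the sphere it therefore equals $N\xi_N(\langle u,u'\rangle/N)$ for a polynomial $\xi_N$ of degree at most $P$.

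Suppose that $\langle u,u'\rangle=Nx$. The first $n$ coordinates of $Ou$ and $Ou'$ converge jointly, with all moments, to standard Gaussian vectors with correlation $x$. All $k$ blocks contribute equally, so (12) gives $\xi_N(x)\to\xi(x)$.

Combining (13), (14), Lemma 4 and (3), we obtain

$$\tau\le\mathrm{GS}(\gamma)\le\frac12\Big(\sum_{p\le P}\gamma_p^2\kappa_p+\int_0^1\frac{dx}{\Lambda}\Big)=\frac12\Big(\tau+\int_0^1\frac{dx}{\Lambda}\Big).$$

Thus $\tau\le\int_0^1dx/\Lambda$. Letting $P\to\infty$ proves (6). ∎

### C. Proof of Lemma 3

By the addition theorem, for $u,u'\in\mathbb S_n$,

$$\langle h_p(u),h_p(u')\rangle=n\,G_{p,n}(\langle u,u'\rangle/n),$$

where $G_{p,n}$ is the Gegenbauer polynomial normalized by $G_{p,n}(1)=1$. Since $G_{p,n}(x)\to x^p$, Lemma 4 gives $\mathbb EH(\hat U)/n\to\mathrm{GS}(\gamma)$.

A homogeneous harmonic polynomial of degree $p$ lies in the Hermite space of degree $p$. Hence only $\phi_p$ contributes to $\mathbb E\langle X_p,h_p(U)\rangle$. By the independence of $r$ and Cauchy–Schwarz,

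$$\mathbb E[r^p]\;\mathbb E\langle X_p,h_p(\hat U)\rangle=\mathbb E\langle X_p,h_p(U)\rangle\le n\sqrt{a_p^{(n)}\,\mathbb E[r^{2p}]}.$$

Every fixed moment of $r$ tends to one. Divide by $n\mathbb E[r^p]$, multiply by $\gamma_p$, and sum over $p$. ∎

### D. Completing the Proof of Theorem 2

*Part 1* follows from (4) and Lemma 2.

*Part 2.* Fix $a\in\mathcal A$ and $P$. Consider the vectors in $[0,\infty)^P$ that are dominated by the first $P$ spectral entries of some white code, and let $\mathcal S_P$ be the closure of this set. It is closed under decreasing coordinates. It is also convex, because concatenating independent codes averages their spectra in proportion to their lengths.

Suppose that $(a_1,\dots,a_P)\notin\mathcal S_P$. By separation, there is $y\in[0,\infty)^P$ with

$$y\cdot a>\sup_{b\in\mathcal S_P}y\cdot b.\tag{15}$$

Put $\gamma_p=y_p\sqrt{a_p}$. For every $\Lambda\in\mathcal L$, the AM–GM inequality and (6) give

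$$y\cdot a=\sum_{p\le P}\gamma_p\sqrt{a_p}\le\frac12\sum_{p\le P}\Big(\gamma_p^2\kappa_p+\frac{a_p}{\kappa_p}\Big)\le\frac12\Big(\sum_{p\le P}\gamma_p^2\kappa_p+\int_0^1\frac{dx}{\Lambda}\Big).$$

So $y\cdot a\le\mathrm{GS}(\gamma)$ by (3). Lemma 3 and Cauchy–Schwarz then give

$$y\cdot a\le\liminf_n\sum_{p\le P}y_p\sqrt{a_p\,a_p^{(n)}}\le\sqrt{y\cdot a}\ \liminf_n\sqrt{y\cdot a^{(n)}},$$

which contradicts (15).

Thus, for each $P$, some white code has spectrum at least $a_p-1/P$ in every degree $p\le P$. By (4) and Fatou's lemma, this sequence of codes has the required profiles.

*Part 3.* If $\Lambda$ is feasible in (7), then every white code satisfies

$$\bar J=\sum_pa_pw_p\le\sum_p\frac{a_p}{\kappa_p}\le\int_0^1\frac{dx}{\Lambda}.$$

For the reverse inequality, let $D_P$ be the infimum in (7) with only the first $P$ constraints. The objective is convex, the constraints are linear, and a small constant function satisfies them strictly. Lagrange duality gives multipliers $\gamma_p^2\ge0$ such that

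$$D_P=\inf_{\Lambda\in\mathcal L}\Big\{\int_0^1\frac{dx}{\Lambda}+\sum_{p\le P}\gamma_p^2\Big(\kappa_p-\frac1{w_p}\Big)\Big\}=2\,\mathrm{GS}(\gamma)-\sum_{p\le P}\frac{\gamma_p^2}{w_p}.$$

For the ground-state codes with these weights,

$$a_p^{(n)}w_p\ge2\gamma_p\sqrt{a_p^{(n)}}-\gamma_p^2/w_p.$$

Summing over $p\le P$ and applying Lemma 3 gives $\liminf_n\bar J\ge D_P$. Hence $D_P\le\mathcal C_{\rm W}$, which is finite by (1).

Choose $\Lambda_P$ that satisfies the first $P$ constraints and has $\int1/\Lambda_P\le D_P+1/P$. These functions are nonincreasing and bounded by $1/w_1$. By Helly's theorem, a subsequence converges pointwise on $[0,1)$ to a concave, nonincreasing function $\Lambda\ge0$. Bounded convergence shows that $\Lambda$ satisfies every constraint. Fatou's lemma gives

$$\int_0^1\frac{dx}{\Lambda}\le\lim_{P\to\infty}D_P\le\mathcal C_{\rm W}<\infty.$$

In particular $\Lambda>0$ on $[0,1)$, so $\Lambda\in\mathcal L$. It attains the minimum in (7), and $D_P\to\mathcal C_{\rm W}$. ∎
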